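\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\br}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\Gh}{\widehat G}
\newcommand{\prox}{\textnormal{prox}}

\title{\LARGE\bf A Short Convergence Proof for Proximal Shamanskii Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adler, Hu and Lin showed that the proximal Newton method has local order of convergence at least $\sqrt[n]{n+1}$ when the Hessian is refreshed once every $n$ iterations, and they extended this theorem to inexact subproblem solves. We derive both results from one inequality, which follows from a single use of the nonexpansiveness of the proximal mapping. The argument needs no auxiliary exact iterate, no subproblem error bound and no global convergence theorem. It keeps the original constants, allows forcing terms twice as large, and shows that near the solution the line search accepts every unit step, even with an outdated Hessian. The other theorems of their paper follow in a few lines each. Two of their assertions about arbitrary starting points need additional hypotheses, as we show by counterexamples.
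\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns second-order methods for the problem
\begin{equation}\label{prob}
\min_{\x\in\br^d}\ F(\x)=f(\x)+r(\x),
\end{equation}
in which both terms are convex but only $f$ is smooth. The function $r$ may encode the constraints of a control problem or the penalty of a sparse estimator.

The proximal Newton method~\cite{LSS} solves~\eqref{prob} at the price of one Hessian per iteration. Following Shamanskii~\cite{Sha}, Adler, Hu and Lin~\cite{AHL} let each Hessian serve for $n$ iterations. Their main result is an explicit local error bound of order $\sqrt[n]{n+1}$~\cite[Theorem~7]{AHL}, which they extend to inexact steps in~\cite[Theorem~12]{AHL}. The proof has three layers. A global convergence theorem and a cubic Taylor bound deal with the stepsize. Monotonicity of $\partial r$ deals with the exact step. Finally, the inexact step is compared with the exact one, through three further lemmas and three cases. This suggests a question:
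\begin{quote}
\textit{Is there one estimate from which the exact and inexact rates can both be read off?}
\end{quote}
We give such an estimate. For \emph{any} candidate $\y$ for the step from $\x$ with a matrix $mI\preceq H\preceq\ell I$,
\begin{equation*}
m\|\y-\x^*\|\le\|H-A(\x)\|\,\|\x-\x^*\|+\|\Gh(\y,\x,H)\|.
\end{equation*}
Here $A(\x)$ is the mean Hessian between $\x$ and the solution $\x^*$, and $\Gh$ is the residual that the inexact method already monitors. Exact steps have $\Gh=0$, while outdated and approximate Hessians affect only $H-A(\x)$. The same computation at $\y=\x$ bounds the composite gradient from both sides. Thus one application of nonexpansiveness replaces the three monotonicity arguments of~\cite[Eq.~(9), Lemmas~16 and~17]{AHL}, and one recursion gives all the rates. For the stepsize it suffices to check $\nabla^2f\preceq\frac32H$, so the local theory no longer depends on the global one. Appendix~A contains the whole local proof.

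\textbf{Related works:} For smooth equations, the mean Hessian estimate and the recursion behind the order $\sqrt[n]{n+1}$ are classical~\cite{Sha,Kel}. We use them as~\cite{AHL} does. For $n=1$, inexact proximal Newton steps are analyzed in~\cite{LSS} and, for the $\ell_1$-norm, in~\cite{BNO}. The latter proves that the residual is strongly monotone and then invokes a general theory of nonsmooth Newton methods. Closest to our estimate are two analyses that also compare an inexact step directly with a solution. Cibulka, Dontchev and Kruger~\cite{CDK} use strong subregularity, with the error measured in the optimality inclusion. Lee and Wright~\cite{LW} treat degenerate problems by applying monotonicity at a point shifted by the residual. Hessian reuse in regularized Newton methods is studied in~\cite{DCJ,ADS}.

Our tools are standard, and the contribution is the shorter route. The inequality above is a perturbed form of the a posteriori bound in Banach's fixed point theorem, applied to the well-known contraction of the proximal gradient map. The descent inequality for the line search goes back at least to~\cite{TY,LSS}, and multiplicative comparisons of Hessians are used, for example, in~\cite{KSJ}.

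\textbf{Organization:} Sections~\ref{sec:prelim} and~\ref{sec:alg} fix the setting and recall the two methods. Section~\ref{sec:results} states the theorems and compares them with those of~\cite{AHL}. Section~\ref{sec:examples} gives the counterexamples, on which no proof depends, and Section~\ref{sec:concl} concludes. The theorems are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation:} Norms are Euclidean or spectral, $\preceq$ is the semidefinite order on symmetric matrices, and $\BB_\delta(\x)$ is a closed ball. We write $u_t=o(v_t)$ if $u_t\le\varepsilon_tv_t$ for large $t$, with $\varepsilon_t\to0$, and we set $0^0=1$. Given the period $n\ge1$, we write $t=nk+j$ with $0\le j<n$. Then $t'=nk$ is the time of the latest Hessian update.

\textbf{Assumptions:} The setting is that of~\cite{AHL}. We omit their assumption that the subproblems are cheap to solve, since it plays no part in a convergence proof.

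\begin{assumption}\label{as:1}
The function $r$ is proper, closed and convex. The function $f$ is convex, $\nabla f$ is $\ell$-Lipschitz and $\nabla^2f$ is $\rho$-Lipschitz, with $\ell,\rho>0$. Problem~\eqref{prob} has a minimizer $\x^*$.
\end{assumption}

\begin{assumption}\label{as:2}
The smallest eigenvalue $\mu$ of $\nabla^2f(\x^*)$ is positive.
\end{assumption}

Under Assumption~\ref{as:2}, we fix any $\delta,m>0$ such that
\begin{equation}\label{ball}
mI\preceq\nabla^2f(\x)\preceq\ell I\qquad\text{for all }\x\in\BB_\delta(\x^*).
\end{equation}
Since $\nabla^2f\succeq(\mu-\rho\delta)I$ on this ball, one valid choice is
\begin{equation}\label{choice}
m=4\mu/5,\qquad\delta=m/(4\rho).
\end{equation}
In particular $F$ is strictly convex near $\x^*$, so $\x^*$ is its only minimizer.

We use two textbook facts about the mapping $P=\prox_{r/\ell}$; see~\cite{PB}. First, $\|P(\y)-P(\z)\|\le\|\y-\z\|$. Second, if $g$ is convex and differentiable, then $\y$ minimizes $g+r$ if and only if $-\nabla g(\y)\in\partial r(\y)$, or equivalently
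\begin{equation}\label{fix}
\y=P(\y-\nabla g(\y)/\ell).
\end{equation}

\section{Algorithm}\label{sec:alg}
Both methods of~\cite{AHL} keep $H_t=H_{t'}$ between updates and work with the subproblem
\begin{equation}\label{sub}
\min_{\y}\ \nabla f(\x_t)^\top(\y-\x_t)+\tfrac12(\y-\x_t)^\top H_t(\y-\x_t)+r(\y).
\end{equation}

\subsection{Generic proximal Shamanskii method}
Let $\y_t$ solve~\eqref{sub}, and put
\begin{equation*}
\Delta_t=\y_t-\x_t,\qquad\lambda_t=\nabla f(\x_t)^\top\Delta_t+r(\y_t)-r(\x_t).
\end{equation*}
A stepsize $\alpha\in(0,1]$ is \emph{accepted} if
\begin{equation}\label{armijo}
F(\x_t+\alpha\Delta_t)-F(\x_t)\le\alpha\lambda_t/4.
\end{equation}
If $r(\x_0)=+\infty$, both sides equal $-\infty$ at $t=0$, $\alpha=1$. That step is accepted, and $r$ is finite at all later iterates.

\begin{algorithm}[h]
\caption{Generic method of~\cite{AHL}}\label{alg:1}
\begin{algorithmic}
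\FOR{$t=0,1,2,\ldots$}
\STATE If $t=t'$, choose $H_t\succ0$; otherwise keep $H_t=H_{t'}$.
\STATE Let $\alpha_t$ be the first accepted value in $1,\frac12,\frac14,\ldots$
\STATE Set $\x_{t+1}=\x_t+\alpha_t\Delta_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Inexact proximal Shamanskii method}
The residuals of~\eqref{fix} for the problem and the subproblem are
\begin{align*}
G(\x)&=\ell\big[\x-P\big(\x-\nabla f(\x)/\ell\big)\big],\\
\Gh(\y,\x,H)&=\ell\big[\y-P\big(\y-(\nabla f(\x)+H(\y-\x))/\ell\big)\big].
\end{align*}
Thus $\Gh(\x,\x,H)=G(\x)$ and $\Gh(\y_t,\x_t,H_t)=0$. Given $\gamma\ge1$ and forcing terms $\eta_t\ge0$, the inexact method requires only
\begin{equation}\label{stop}
\|\Gh(\x_{t+1},\x_t,H_t)\|\le\eta_t\|G(\x_t)\|^\gamma.
\end{equation}

\begin{algorithm}[h]
\caption{Inexact method of~\cite{AHL}}\label{alg:2}
\begin{algorithmic}
\FOR{$t=0,1,2,\ldots$}
\STATE With $H_t=\nabla^2f(\x_{t'})$, take any $\x_{t+1}$ satisfying~\eqref{stop}.
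\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence results}\label{sec:results}
Throughout, $e_t=\|\x_t-\x^*\|$. We state the results in the order of~\cite{AHL}, beginning with the global one.

\begin{theorem}\label{th:global}
Let Assumption~\ref{as:1} hold and run Algorithm~\ref{alg:1} with $H_t\succeq\sigma I$ for some $\sigma>0$. Then $\Delta_t\to0$. If $\{H_t\}$ is bounded, then $F(\x_t)\to F(\x^*)$. If moreover the minimizer is unique, then $\x_t\to\x^*$.
\end{theorem}

\begin{remark}
In~\cite[Theorem~5]{AHL}, $\x_t\to\x^*$ is asserted without boundedness or uniqueness. Section~\ref{ex:1} shows that neither can simply be dropped.
\end{remark}

The next statement is the main theorem.

\begin{theorem}\label{th:exact}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, run Algorithm~\ref{alg:1} with $H_t=\nabla^2f(\x_{t'})$, and put $r_t=3\rho e_t/(2m)$.
\begin{itemize}
\item[(i)] If $e_0\le\min\{\delta,2m/(3\rho)\}$ and unit steps are taken, then
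\begin{equation*}
r_t\le r_0^{(n+1)^k(j+1)}\le1\qquad\text{for all }t=nk+j.
\end{equation*}
\item[(ii)] If $e_0\le\min\{\delta,m/(4\rho)\}$, then the line search returns $\alpha_t=1$ for every $t\ge0$.
\item[(iii)] For arbitrary $\x_0$, if $H_t\succeq\sigma I$ for some $\sigma>0$ and all $t$, then $\alpha_t=1$ for all large $t$.
\end{itemize}
\end{theorem}

\begin{remark}
With the choice~\eqref{choice}, the radii in (i) and (ii) coincide. This gives the constants $\delta,m$ whose existence is asserted in~\cite[Theorem~7]{AHL}, for the algorithm with its line search. The proof in~\cite{AHL} checks the unit step for a fresh Hessian and large $t$, and then assumes it from $t=0$; part (ii) removes that assumption. When $r_0<1$, the order of convergence is at least $\sqrt[n]{n+1}$, which is the limit of the $t$-th root of the exponent in (i).
\end{remark}

\begin{remark}
The hypothesis $H_t\succeq\sigma I$ in (iii) is not displayed in~\cite[Theorem~7]{AHL}, but the proof there uses it through the global theorem. Without it, (iii) is false; see Section~\ref{ex:2}.
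\end{remark}

For approximate Hessians we recover~\cite[Theorem~10]{AHL}, without its restriction on the starting point.

\begin{theorem}\label{th:quasi}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold and run Algorithm~\ref{alg:1} from any $\x_0$. Suppose that $H_t\succeq\sigma I$ for some $\sigma>0$ and that $\|H_{t'}-\nabla^2f(\x_{t'})\|\to0$. Then $\x_t\to\x^*$, $\alpha_t=1$ for all large $t$, and $e_{t+1}=o(e_t)$.
\end{theorem}

To state the inexact form of the main theorem, put
\begin{equation*}
a=\frac{3\rho}{2m},\qquad b=\frac\ell2,\qquad p=\min\{1,\gamma-1\}.
\end{equation*}
Let $\theta=4a+4b$ if $\gamma=1$, and $\theta=(a^p+b^p)^{1/p}$ if $\gamma>1$. For $\gamma=1$, $1<\gamma<2$ and $\gamma\ge2$, this is respectively the constant $\theta_1$, $\theta_2$ and $\theta_3$ of~\cite{AHL}.

\begin{theorem}\label{th:inexact}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold and run Algorithm~\ref{alg:2} with $0\le\eta_t\le m/(8\ell)$ and
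\begin{equation}\label{start}
e_0\le\min\{\delta,\ 1/(4a+4b),\ 1/\theta\}.
\end{equation}
Then $r_t=\theta e_t$ satisfies $r_t\le1$ and $r_{t+1}\le r_t/2$ for all $t$. If $\eta_t\to0$, then $r_{t+1}=o(r_t)$. If $\gamma>1$, then
\begin{equation}\label{rate}
r_t\le4^{(p-1)t}\,r_0^{(1+np)^k(1+jp)}\qquad\text{for all }t=nk+j.
\end{equation}
\end{theorem}

\begin{remark}
This contains all five cases of~\cite[Theorem~12]{AHL}, which requires $\sup_t\eta_t<m/(16\ell)$. For $1<\gamma<2$ the factor $4^{(p-1)t}$ tends to zero, so the little-$o$ bound obtained there for $\eta_t\to0$ holds without that condition.
\end{remark}

The last result is~\cite[Theorem~14]{AHL}, on forcing terms of Eisenstat--Walker type~\cite{EW}.

\begin{theorem}\label{th:forcing}
In the setting of Theorem~\ref{th:inexact}, let $0<\bar\eta\le m/(8\ell)$ and, for $t\ge1$,
\begin{equation*}
\eta_t=\min\left\{\bar\eta,\ \frac{\|\Gh(\x_t,\x_{t-1},H_t)-G(\x_t)\|}{\|G(\x_{t-1})\|}\right\},
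\end{equation*}
with $\eta_t=0$ if the denominator vanishes. Then $\eta_t\to0$.
\end{theorem}

\section{Examples}\label{sec:examples}
The following examples account for the hypotheses added in Theorems~\ref{th:global} and~\ref{th:exact}(iii). Both have $r=0$ and $n=1$.

\subsection{Unbounded matrices}\label{ex:1}
Take $f(x)=x^2/2$, $x_0=1$ and $H_t=(t+2)^2$. Every unit step is accepted, by Lemma~\ref{lem:step} in the appendix. Hence
\begin{equation*}
x_t=\prod_{i=2}^{t+1}(1-i^{-2})=\frac{t+2}{2t+2}\to\frac12\ne x^*.
\end{equation*}
As for uniqueness, if a problem has a minimizer other than $\x^*$, a run started there never moves.

\subsection{Degenerating Hessians}\label{ex:2}
Newton's method with a Wolfe or exact line search can stall on a convex function~\cite{JT}. We exhibit the same phenomenon for the rule~\eqref{armijo}, under Assumptions~\ref{as:1} and~\ref{as:2}.

Let $\omega=10\pi/\ln4$, and abbreviate $\kappa=u^3/384$ and $s=\omega\ln u$. Define a continuous function $\phi$ by $\phi=0$ on $(-\infty,0]$ and
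\begin{equation*}
\phi'(u)=3u^2\exp\big(-(2-\kappa)(\sin s)/\omega\big),\qquad0<u\le1.
\end{equation*}
For $u>1$, continue $\phi$ by its quadratic Taylor polynomial at $1$. On $(0,1]$ we have $0.9u^3\le\phi(u)\le1.1u^3$, because $e^{2/\omega}<1.1$, and
\begin{equation*}
\frac{u\phi''(u)}{\phi'(u)}=(2-\kappa)(1-\cos s)+\kappa\Big(1+\frac{3\sin s}{\omega}\Big)>0.
\end{equation*}
Also $\phi''=O(u)$ and $\phi'''=O(1)$ as $u\downarrow0$, so $\phi''$ is bounded and Lipschitz on $\br$. The coercive function
\begin{equation*}
f(u,v)=\phi(u)+\phi(1-u-v)+v^2/2
\end{equation*}
therefore satisfies Assumption~\ref{as:1}. Its Hessian is singular only where $u\le0$ and $u+v\ge1$. There $\partial_vf=v\ge1$, so Assumption~\ref{as:2} holds too.

Run Algorithm~\ref{alg:1} with exact Hessians from $(1,2)$. Suppose $\x_t=(u,v)$ with $u=4^{-t}$ and $1<v\le2$. Then $s\in2\pi\mathbb Z$ and the middle term of $f$ vanishes near $\x_t$. So $H_t\succ0$ and
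\begin{equation*}
\Delta_t=(-u/\kappa,-v),\qquad\lambda_t=-3u^3/\kappa-v^2.
\end{equation*}
Put $\beta=3\kappa/4=2^{-9-6t}$. The middle term also vanishes at $\x_t+\beta\Delta_t=(u/4,(1-\beta)v)$, since $\beta v\le u/4$. Using $\phi\ge0$, we find that $\Psi(\alpha)=f(\x_t+\alpha\Delta_t)-f(\x_t)-\alpha\lambda_t/4$ satisfies
\begin{align*}
\Psi(\beta)&\le(1.1/64-0.9+9/16)u^3<0,\\
\Psi(2\beta)&\ge(9/8-1.1)u^3-\tfrac32\beta v^2\ge(0.025-6/512)u^3>0.
\end{align*}
As $\Psi$ is convex and $\Psi(0)=0$, every $\alpha\ge2\beta$ is rejected, and $\alpha_t=\beta$. Since $2\prod_{i\ge0}(1-2^{-9-6i})>1$, the supposition holds for all $t$ by induction. The unit step is never accepted, and the iterates tend to a nonstationary point $(0,v_\infty)$ with $v_\infty>1$.

\section{Conclusions}\label{sec:concl}
The local theory of proximal Shamanskii methods rests on two observations. The distance from a candidate step to the solution is controlled by its residual and the Hessian error. A step is accepted whenever the true curvature is at most $3/2$ times the model curvature. Given these, the exact and inexact rates come from the same scalar recursion.

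\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Proof of Theorems~\ref{th:exact}(i),(ii) and~\ref{th:inexact}}
Let $A(\x)=\int_0^1\nabla^2f(\x^*+s(\x-\x^*))\,ds$, so that
\begin{equation}\label{mean}
\nabla f(\x)-\nabla f(\x^*)=A(\x)(\x-\x^*).
\end{equation}

\begin{lemma}\label{lem:key}
If $\sigma I\preceq H\preceq\ell I$, then for all $\x,\y\in\br^d$,
\begin{equation}\label{key}
\sigma\|\y-\x^*\|\le\|H-A(\x)\|\,\|\x-\x^*\|+\|\Gh(\y,\x,H)\|.
\end{equation}
Moreover, for $\x\in\BB_\delta(\x^*)$,
\begin{equation}\label{G}
m\|\x-\x^*\|\le\|G(\x)\|\le2\ell\|\x-\x^*\|.
\end{equation}
\end{lemma}

\begin{proof}
The points $\y-\Gh(\y,\x,H)/\ell$ and $\x^*$ are the images under $P$ of $\y-(\nabla f(\x)+H(\y-\x))/\ell$ and $\x^*-\nabla f(\x^*)/\ell$. By nonexpansiveness and~\eqref{mean},
\begin{align*}
&\|\ell(\y-\x^*)-\Gh(\y,\x,H)\|\\
&\quad\le\|(\ell I-H)(\y-\x^*)+(H-A(\x))(\x-\x^*)\|\\
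&\quad\le(\ell-\sigma)\|\y-\x^*\|+\|H-A(\x)\|\,\|\x-\x^*\|.
\end{align*}
The triangle inequality gives~\eqref{key}. With $\y=\x$, $H=A(\x)$ and $\sigma=m$, it gives both bounds in~\eqref{G}.
\end{proof}

\begin{lemma}\label{lem:step}
In Algorithm~\ref{alg:1}, let $r(\x_t)$ be finite. Then $\Delta_t^\top H_t\Delta_t\le-\lambda_t$, and $\alpha\in(0,1]$ is accepted whenever $\alpha\nabla^2f\preceq\frac32H_t$ on the segment $[\x_t,\y_t]$.
\end{lemma}

\begin{proof}
Add the gradient inequality for $f$ at $\x_t$ to the subgradient inequality for $-\nabla f(\x_t)-H_t\Delta_t\in\partial r(\y_t)$. This gives
\begin{equation}\label{lower}
F(\z)\ge F(\x_t)+\lambda_t+\Delta_t^\top H_t(\y_t-\z)\quad\text{for all }\z,
\end{equation}
and $\z=\x_t$ yields the first claim. By Taylor's formula for $f$ and convexity of $r$,
\begin{equation*}
F(\x_t+\alpha\Delta_t)-F(\x_t)\le\alpha\lambda_t+\tfrac34\alpha\,\Delta_t^\top H_t\Delta_t\le\alpha\lambda_t/4,
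\end{equation*}
which is~\eqref{armijo}.
\end{proof}

\textbf{Proof of the rates:} Exact unit steps satisfy~\eqref{stop} with $\eta_t=0$, so we prove Theorems~\ref{th:exact}(i) and~\ref{th:inexact} together. Suppose $e_t\le\cdots\le e_0$, which is trivial for $t=0$. Then $mI\preceq H_t\preceq\ell I$ by~\eqref{ball}, and
\begin{equation*}
\|H_t-A(\x_t)\|\le\rho\int_0^1(e_{t'}+se_t)\,ds\le m\,a\,e_{t'}.
\end{equation*}
Lemma~\ref{lem:key} and~\eqref{stop} give
\begin{equation}\label{rec}
e_{t+1}\le q_te_t,\qquad q_t=ae_{t'}+\frac{2\ell\eta_t}{m}(4be_{t'})^{\gamma-1}.
\end{equation}
In Theorem~\ref{th:exact}(i), $q_t=r_{t'}\le1$. In Theorem~\ref{th:inexact}, both $4ae_{t'}$ and $4be_{t'}$ are at most $1$, and $2\ell\eta_t/m\le1/4$. Lowering the exponents $1$ and $\gamma-1$ to $p$ therefore gives
\begin{equation}\label{q}
q_t\le\tfrac14\big[(4ae_{t'})^p+(4be_{t'})^p\big]\le\tfrac12.
\end{equation}
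Either way $e_{t+1}\le e_t$, so by induction these bounds hold for all $t$, and $r_t\le r_0\le1$. In Theorem~\ref{th:inexact} we also get $r_{t+1}\le r_t/2$, and then~\eqref{rec} shows that $q_t\to0$ if $\eta_t\to0$.

For $\gamma>1$, the middle expression in~\eqref{q} equals $c\,r_{t'}^p$ with $c=4^{p-1}\le1$. Hence
\begin{equation*}
r_{t+1}\le c\,r_t\,r_{t'}^p,
\end{equation*}
and the same holds in Theorem~\ref{th:exact}(i) with $c=p=1$. The exponents $N_t=(1+np)^k(1+jp)$ satisfy $N_0=1$ and $N_{t+1}=N_t+pN_{t'}$, including when $j=n-1$. Thus $r_t\le c^tr_0^{N_t}$ by induction, which is the rate in both theorems. \hfill$\blacksquare$

\textbf{Proof of Theorem~\ref{th:exact}(ii):} The sequence generated by unit steps stays in $\BB_{e_0}(\x^*)$, as just shown. On this ball,
\begin{equation*}
\nabla^2f\preceq H_t+2\rho e_0I\preceq H_t+\tfrac m2I\preceq\tfrac32H_t.
\end{equation*}
By Lemma~\ref{lem:step} each of its steps is accepted, so it is the sequence that Algorithm~\ref{alg:1} produces. \hfill$\blacksquare$

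\subsection{Proof of Theorem~\ref{th:global}}
For $t\ge1$, Lemma~\ref{lem:step} accepts every $\alpha\le\min\{1,3\sigma/(2\ell)\}$, so $\alpha_t\ge\min\{1,3\sigma/(4\ell)\}$. Since $F\ge F(\x^*)$, summing~\eqref{armijo} gives
\begin{equation*}
\sigma\sum_{t\ge1}\|\Delta_t\|^2\le\sum_{t\ge1}|\lambda_t|<\infty.
\end{equation*}
Hence $\lambda_t\to0$, $\Delta_t\to0$ and $\liminf\sqrt t\,\|\Delta_t\|=0$. By the Cauchy--Schwarz inequality, $e_t\le e_0+\sum_{i<t}\|\Delta_i\|=O(\sqrt t)$.

If $\|H_t\|\le M$, then~\eqref{lower} with $\z=\x^*$ gives
\begin{equation*}
F(\x_t)-F(\x^*)\le|\lambda_t|+M\|\Delta_t\|e_t.
\end{equation*}
The right side tends to zero along a subsequence and $F(\x_t)$ is nonincreasing, so $F(\x_t)\to F(\x^*)$.

Finally, let $\x^*$ be the only minimizer and let $\varepsilon>0$. By lower semicontinuity, the infimum of $F$ on the sphere $\|\z-\x^*\|=\varepsilon$ exceeds $F(\x^*)$. By convexity, this infimum also bounds $F$ from below outside the sphere. Hence $e_t<\varepsilon$ for large $t$. \hfill$\blacksquare$

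\subsection{Proof of Theorems~\ref{th:quasi} and~\ref{th:exact}(iii)}
The matrices $H_t$ are bounded and $\x^*$ is unique, so Theorem~\ref{th:global} gives $\x_t,\y_t\to\x^*$. Therefore $H_t$, $A(\x_t)$ and, uniformly, the Hessians on $[\x_t,\y_t]$ all tend to $\nabla^2f(\x^*)\succ0$. Lemma~\ref{lem:step} gives $\alpha_t=1$ for large $t$. Algorithm~\ref{alg:1} does not involve $\ell$, so we may enlarge $\ell$ until $H_t\preceq\ell I$ for all $t$. For large $t$, \eqref{key} then reads
\begin{equation*}
\sigma e_{t+1}\le\|H_t-A(\x_t)\|e_t=o(e_t).
\end{equation*}
Theorem~\ref{th:exact}(iii) is the case $H_t=\nabla^2f(\x_{t'})$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:forcing}}
As in~\cite{AHL}, we bound the numerator and denominator separately. By Theorem~\ref{th:inexact}, $e_t$ decreases to zero, so $H_t$ and $A(\x_t)$ tend to $\nabla^2f(\x^*)$. By nonexpansiveness and~\eqref{mean}, the numerator is at most
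\begin{align*}
&\|\nabla f(\x_{t-1})+H_t(\x_t-\x_{t-1})-\nabla f(\x_t)\|\\
&\quad\le\|H_t-A(\x_t)\|e_t+\|H_t-A(\x_{t-1})\|e_{t-1}=o(e_{t-1}).
\end{align*}
By~\eqref{G}, the denominator is at least $me_{t-1}$. \hfill$\blacksquare$

\end{document}
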